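# A Dimension Law for Input-Only Learning in Gaussian Recurrent Networks Below Critical Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

How many dynamical variables can a recurrent network be given by changing only its inputs, and do elaborate inputs give more than constant ones? We answer both questions, up to a constant factor, for wide ReLU networks with frozen i.i.d. Gaussian weights of variance $g^2/N$ and gain $g=1-\delta$ just below one. No open-loop input, however large or time-varying, lets the network retain more than $O(\delta^{-1}\log\delta^{-1})$ analog variables for arbitrarily long times at bounded distortion. The ceiling does not grow with the width $N$. Constant inputs reach it: in dimension of the same order, they can install any smooth, inward-pointing autonomous flow on a ball. The flow runs in slow time, to any accuracy, on an attracting manifold seen through a frozen random readout. The upper bound rests on a matrix version of Gordon's Gaussian comparison inequality, which we prove.

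**Keywords:** random networks; recurrent neural networks; bias learning; neural manifolds; Gaussian comparison

## Introduction

A neural circuit can change its dynamics through local plasticity or through changes in its inputs, and the two are hard to tell apart (Feulner et al., 2022). Constant inputs already move a random Recurrent Neural Network (RNN) between several dynamical regimes (Ogawa, Fumarola, & Mazzucato, 2023). Williams et al. (2024) asked for the full range of dynamics that input-only learning can reach. They also pointed out that its biological relevance depends on whether simple inputs suffice or sophisticated ones are needed.

In machine learning, the same question concerns the fine-tuning of biases (Zaken, Ravfogel, & Goldberg, 2021). Related theory covers normalization parameters (Giannou, Rajput, & Papailiopoulos, 2023) and bias-only training dynamics (Chaudhari & Moura, 2026). Williams et al. (2024, 2025) showed that random RNNs with learned biases approximate finite trajectories. Their proof silences all but a small, lucky subnetwork, and it uses weights that do not shrink with the width. For the usual variance $g^2/N$ (Sompolinsky, Crisanti, & Sommers, 1988), they observed numerically that learning an oscillator failed when $g<1$. The spectral radius alone cannot explain this, since it does not control nonlinear stability (Yildiz, Jaeger, & Kiebel, 2012).

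This study determines the order of what is possible for $g<1$. In the large-width limit, a network has a finite budget of dynamical variables, of order $\delta^{-1}\log\delta^{-1}$ as $\delta=1-g\to0$. The upper bound holds for every open-loop input. The lower bound uses only constant inputs, and it allows the variables to follow a prescribed slow flow. By this measure, sophisticated inputs gain at most a constant factor over the simplest ones.

Our comparison inequality extends that of Gordon (1985). Its proof borrows interpolation (Guerra, 2003), the identities of Ghirlanda and Guerra (1998), and concentration at a contact point (Mourrat, 2021). That such identities force overlap matrices to be symmetric is due to Panchenko (2018); we give a short proof suited to our setting. The construction uses Gaussian conditioning (Bolthausen, 2014) and finite-rank outliers (Tao, 2013), and it is guided by the $\delta^{-3/2}$ resolvent growth found by Haagerup, Kemp, and Speicher (2010). Its last step follows ideas from the realization of vector fields on slow manifolds (Vakulenko, 2000) and from low-rank RNNs (Beiran et al., 2021).

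## Theory

Call a matrix *standard* if its entries are i.i.d. $\mathcal N(0,1/N)$. We study

$$r_{t+1}=\phi(Wr_t+b_t),\qquad y_t=Br_t,\qquad W=gG,$$

where $G\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{d\times N}$ are independent, standard and frozen. The activation $\phi$ is the ReLU unless stated otherwise. The inputs $b_t\in\mathbb R^N$ are *open-loop*: they may depend on the weights in any way, but not on the state.

"With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$ with all else fixed. For random matrices, $o(1)$ is in operator norm and in probability. We use the following notation.

- $\mathbb B$ is the closed unit ball of $\mathbb R^d$.
- $\|f\|_{\rm Lip}$ is the supremum of $|f|$ plus its Lipschitz constant.
- $\mathrm{vol}_k(M)$ is the product of the $k$ largest singular values of $M$.
- The *distortion* of an encoder $\iota:\mathbb B\to\mathbb R^N$ and a decoder $\pi:\mathbb R^N\to\mathbb R^d$ is $\mathrm{Lip}(\iota)\mathrm{Lip}(\pi)$.

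We compare an easy task, with arbitrary inputs, to a hard task, with constant inputs.

**Definition 0.1** The dimension $d$ is *holdable* at gain $g$ if there is $L<\infty$ with the following property. For every $t$ and all large $N$, with probability at least $1/2$, there are inputs and a pair $(\iota,\pi)$ of distortion at most $L$ such that $r_0=\iota(z)$ gives $|\pi(r_t)-z|\le1/2$ for all $z\in\mathbb B$.

**Definition 0.2** The dimension $d$ is *programmable* at gain $g$ if, for every $C^1$ vector field $f$ on $\mathbb B$ pointing strictly inward on the boundary and every $\epsilon>0$, there is $L<\infty$ with the following property. For every small enough $h>0$ and all large $N$, with probability at least $1-\epsilon$, there are a constant input $b$, a pair $(\iota,\pi)$ of distortion at most $L$ with $\pi\circ\iota=\mathrm{id}$, and a field $\tilde f$ with $\|\tilde f-f\|_{\rm Lip}\le\epsilon$ such that:

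1. $z+h\tilde f(z)\in\mathbb B$ and $\phi(W\iota(z)+b)=\iota(z+h\tilde f(z))$ for all $z\in\mathbb B$;
2. $|B\iota(z)-z|\le\epsilon$ for all $z\in\mathbb B$;
3. $\iota(\mathbb B)$ attracts a neighbourhood of itself at an exponential rate.

Let $d_{\rm any}(g)$ and $d_{\rm const}(g)$ be the suprema of the holdable and programmable dimensions. Taking $f(z)=-z$, $\epsilon=1/2$ and $h\le1/(3t)$ shows that $d_{\rm const}\le d_{\rm any}$.

**Theorem 0.1 (arbitrary inputs)** *There is an absolute constant $C_*$ such that, for each $g=1-\delta\in(0,1)$, there are integers $K\le C_*\delta^{-1}\log(2/\delta)$ and $T$ for which the following hold w.h.p.*

*(a) For all diagonal $D_1,\dots,D_T$ with entries in $[0,1]$ and all $k\ge K$,*
$$\mathrm{vol}_k(D_TW\cdots D_1W)\le2^{-k}.$$

*(b) Let $\phi$ be any nondecreasing $1$-Lipschitz activation, let $d\ge K$, and let the inputs be any open-loop sequence. If a pair of distortion $L$ achieves $|\pi(r_t)-z|\le1/2$ from $r_0=\iota(z)$ for all $z\in\mathbb B$, then $2^{\lfloor t/T\rfloor}\le2\cdot3^TL$.*

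For the converse, let $\tau$ be the $\varepsilon$-quantile of $\chi^2_d$ and put

$$\kappa(d,\varepsilon)=\mathbb E\Big[\Big(1-\frac{\chi_d^2}{d}\Big)\mathbf 1\{\chi^2_d\le\tau\}\Big],\qquad w(a)=\frac12\Big(\frac a{1-a}+\frac a{(1-a)\sqrt{1-a^2}}+\frac{a^2}{1-a^2}\Big).$$

**Theorem 0.2 (constant inputs)** *Suppose that $g_0,\varepsilon\in(0,1)$ satisfy*
$$\kappa(d,\varepsilon)\,w\big(g_0(1-\varepsilon)\big)>1-\varepsilon.\tag{1}$$
*Then $d$ is programmable at every gain $g\ge g_0$.*

**Theorem 0.3 (dimension law)** *Fix $c<2/27$. For all small enough $\delta=1-g>0$, every $d\le c\,\delta^{-1}\log(1/\delta)$ is programmable, and*
$$\Big\lfloor c\,\frac{\log(1/\delta)}\delta\Big\rfloor\le d_{\rm const}(g)\le d_{\rm any}(g)\le C_*\frac{\log(2/\delta)}\delta .$$

*Remark:* by Theorem 0.1(a), the $K$ largest Lyapunov exponents have negative sum along every trajectory, under every input. A network with trained weights has no such ceiling, since $W=I$ holds $N$ variables.

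*Remark:* for $d=2$ we have $\kappa=-(1-\varepsilon)\log(1-\varepsilon)$. With $g_0=0.95$ and $\varepsilon=0.2$, the ratio of the two sides of (1) is about $1.05$. Slow planar flows, including oscillators, can therefore be programmed at gain $0.95$ in wide enough networks.

## Proofs

Auxiliary notation is local to each proof. We write $X\cdot Y$ for the Frobenius inner product.

### Arbitrary inputs

The matrices $D_t$ may depend on $W$ and may change at every step, so a union bound over them is wasteful. The next lemma replaces $G$ by Gaussian fields acting on single neurons, after which each time step can be treated separately. The case $m=1$ is a form of Gordon's inequality.

**Lemma 0.1** *Fix $m$. Let $\mathcal S=\mathcal S_N$ be a nonempty deterministic set of pairs $(U,V)$ of $N\times m$ matrices, with norms bounded independently of $N$. Let $\Gamma,H$ be independent standard $N\times m$ matrices. Then*
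$$\mathbb E\inf_{\mathcal S}\|GU-V\|_F\ge\mathbb E\inf_{\mathcal S}\Big(\|\Gamma(U^\top U)^{1/2}-V\|_F-\|H^\top U\|_F\Big)-o(1).$$

*Proof.* **Reduction.** Fix a small $\eta>0$. Infima of this kind are Lipschitz in the Gaussian entries, so they lie within $O(N^{-1/2})$ of their means. We may therefore split $\mathcal S$ into boundedly many parts and treat each separately.

Choose the parts so that on each of them $(U^\top U)^{1/2}$ is within $\eta$ of a fixed matrix $Q^{1/2}$. By polar decomposition, move each $U$ by at most $\eta$ so that $U^\top U=Q$. Then pass to an $\eta$-net. At a cost of $O(\eta)$, we may assume that $U^\top U=Q$ throughout and that $|\mathcal S|\le e^{C_\eta N}$.

**Interpolation.** Take $G,\Gamma,H$ independent, fix $\beta>0$, and let $\psi(Y)=(\|Y\|_F^2+\eta^2)^{1/2}$. For $s\in[0,1]$ and $\Lambda\in\mathbb R^{m\times m}$, put $Y=\sqrt{1-s}\,GU+\sqrt s\,\Gamma Q^{1/2}-V$ and

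$$F(s,\Lambda)=\frac1{\beta N}\,\mathbb E\log\sum_{(U,V)\in\mathcal S}\exp\big(\beta N[-\psi(Y)+H\Lambda\cdot U]\big).$$

Let $\langle\cdot\rangle$ average over independent replicas from the corresponding Gibbs measure. Set $R^{ij}=(U^i)^\top U^j$ and $L^i=\nabla\psi(Y^i)$, so that $\|L^i\|_F\le1$. The matrix $X=\mathbb E\langle Q-R^{12}\rangle$ is symmetric and positive semidefinite. Gaussian integration by parts gives

$$\partial_sF=-\frac\beta2\,\mathbb E\big\langle (L^1)^\top L^2\cdot(Q-R^{12})\big\rangle.\tag{2}$$

The single-replica terms cancel because $U^\top U=Q$. Similarly, if $f$ is a bounded function of $n$ replicas and of $(G,\Gamma)$, then

$$\mathbb E\langle f\,H^\top U^1\rangle=\beta\Lambda\,\mathbb E\Big\langle f\Big(\sum_{i=1}^nR^{i1}-nR^{n+1,1}\Big)\Big\rangle.\tag{3}$$

In particular $\nabla_\Lambda F=\beta\Lambda X$. Define

$$\Psi(s)=\max_{\det\Lambda>0}\Big[F(s,\Lambda)+\eta\log\det\Lambda-\eta^{-1}(\|\Lambda\|_F^2-s)^2\Big].$$

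The function $F$ is Lipschitz in $\Lambda$, with a constant independent of $N,s,\beta,\eta$. Hence the maximizers lie in a compact set of invertible matrices that does not depend on $N$ or $s$.

We will show that $\Psi'\ge-o(1)$ almost everywhere, uniformly in $s$. We argue along an arbitrary sequence $s=s_N\in(0,1)$, at a maximizer $\Lambda$. With $\lambda=(\|\Lambda\|_F^2-s)/\eta$, stationarity reads $\beta X+\eta(\Lambda^\top\Lambda)^{-1}=4\lambda I$. Therefore

$$\beta\|X\|\le4\lambda.\tag{4}$$

**Concentration at the maximizer.** Maximality gives $F(s,\Lambda+tE)\le F(s,\Lambda)+t\nabla_\Lambda F\cdot E+Ct^2$ for unit $E$ and small $t>0$. Let $\hat F$ be the random quantity whose mean is $F$. By Chernoff's bound, the Gibbs probability that $(H^\top U-\nabla_\Lambda F)\cdot E>(C+1)t$ is at most

$$\exp\big(\beta N[\hat F(s,\Lambda+tE)-\hat F(s,\Lambda)-t\nabla_\Lambda F\cdot E-(C+1)t^2]\big).$$

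Gaussian concentration gives $\hat F-F=o(1)$, so this tends to zero in probability. Since $H^\top U$ is bounded in $L^2$, we get $\mathbb E\langle\|H^\top U-\beta\Lambda X\|_F\rangle\to0$. Insert this in (3) and cancel $\beta\Lambda$:

$$\mathbb E\Big\langle f\Big(\sum_{i=1}^nR^{i1}-nR^{n+1,1}\Big)\Big\rangle=X\,\mathbb E\langle f\rangle+o(1).\tag{5}$$

**Symmetry of the overlaps.** Let $\alpha_{ij}=-\alpha_{ji}$ be a fixed entry of $R^{ij}-(R^{ij})^\top$. Let $a_j$ be the Gibbs average of $\alpha_{ij}$ over a fresh replica $i$. Then $a$ is bounded and $\langle a\rangle=0$. The antisymmetric part of (5) gives, for each $j\le n$,

$$\mathbb E\Big\langle f\Big(\sum_{i\le n}\alpha_{ij}-na_j\Big)\Big\rangle=o(1).\tag{6}$$

Taking $n=2$, $j=1$ and $f=\alpha_{21}$ yields

$$\mathbb E\langle(\alpha_{21}-a_1+a_2)^2\rangle=\mathbb E\langle\alpha_{21}^2\rangle-2\mathbb E\langle a^2\rangle=o(1).$$

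Thus (6) also holds when $f$ is a polynomial in the differences $a_i-a_j$. Summing it over $j$ gives $\mathbb E\langle f\sum_ja_j\rangle=o(1)$ for such $f$.

Let $c_q$ be the $q$-th cumulant of $a$ under the Gibbs measure. Central moments have the form $\langle\prod_{i=2}^{n}(a_1-a_i)\rangle$. So for $q\ge2$ we have $c_q=\langle f_q\rangle$, where $f_q$ is a polynomial in differences that does not depend on the law of $a$.

Tilt that law by $e^{\theta a}$ and differentiate at $\theta=0$. This gives $c_{q+1}=\langle f_q\sum_ja_j\rangle$. Hence $\mathbb Ec_q\to0$ for every $q\ge3$.

Because $a$ is bounded, the functions $\theta\mapsto\mathbb E\log\langle e^{\theta a}\rangle$ are analytic and locally uniformly bounded on a fixed strip around the real axis. By Montel's theorem they have subsequential limits, and each limit equals $\frac12\theta^2\lim\mathbb Ec_2$. These functions grow at most linearly on the real axis, so $\mathbb Ec_2\to0$. It follows that $\mathbb E\langle\alpha_{12}^2\rangle\to0$.

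**Conclusion.** In (2) we may now replace $Q-R^{12}$ by its symmetric part $S=\frac12(U^1-U^2)^\top(U^1-U^2)\succeq0$. Cauchy–Schwarz, followed by (5) with $n=1$, gives

$$\mathbb E\langle(L^1)^\top L^2\cdot S\rangle\le\mathbb E\langle(L^1)^\top L^1\cdot S\rangle=\mathbb E\langle(L^1)^\top L^1\rangle\cdot X+o(1)\le\|X\|+o(1).$$

The function $\Psi$ is Lipschitz. By (4), wherever it is differentiable, $\Psi'=\partial_sF+2\lambda\ge-o(1)$. Thus $\Psi(1)\ge\Psi(0)-o(1)$.

Taking $\Lambda=\eta I$ shows that $\Psi(0)\ge F(0,0)-O(\eta\log\eta^{-1})$. The penalty gives $\Psi(1)\le\sup_{\|\Lambda\|_F\le1}F(1,\Lambda)+O(\eta)$. Finally, $F(0,0)\ge-\mathbb E\inf\|GU-V\|_F-\eta$, and for $\|\Lambda\|_F\le1$,

$$F(1,\Lambda)\le C_\eta/\beta-\mathbb E\inf\big(\|\Gamma Q^{1/2}-V\|_F-\|H^\top U\|_F\big).$$

Let $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$. ∎

The second lemma treats one time step. Its probability space represents a randomly chosen neuron, and $s$ records whether that neuron is active.

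**Lemma 0.2** *There is an absolute constant $C_0$ with the following property. Let $0<\mu\le1/8$ and $k\ge C_0\mu^{-1}\log\mu^{-1}$. Let $\gamma\sim\mathcal N(0,I_k)$ and $h\sim\mathcal N(0,I_m)$ be independent. Let $s\in\{0,1\}$ and a square-integrable $v\in\mathbb R^k$ be arbitrary random variables on the same space. Suppose that $\Sigma=\mathbb E[svv^\top]$ has $\rho=(\det\Sigma)^{1/k}\in(0,9]$. Put $u=s\Sigma^{-1/2}v$ and $P=\|\mathbb E[hu^\top]\|_F^2$. Then*
$$(1-3\mu)\rho\,(P+\mu k)\le\mathbb E|v-\gamma|^2+\mu k.$$

*Proof.* Let $\xi=(\gamma,h)$. Factor $\mathbb E[\xi u^\top]=OM$, where $O$ has $k$ orthonormal columns. Then $z=O^\top\xi\sim\mathcal N(0,I_k)$ and $M=\mathbb E[zu^\top]$. Let $O_h$ be the last $m$ rows of $O$, and put $S=O_h^\top O_h\preceq I$ and $\sigma^2=\operatorname{tr}S$. We have

$$P=S\cdot MM^\top,\qquad\|\mathbb E[\gamma u^\top]\|_F^2=(I-S)\cdot MM^\top,\qquad MM^\top\preceq\mathbb E[szz^\top].$$

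The last relation is Bessel's inequality, since the entries of $u=su$ are orthonormal.

Put $p=\mathbb Es=1-\varepsilon$, and define

$$b=1-\varepsilon/2+\mu,\qquad\theta=\max(1,\rho/b)\le18,\qquad\rho_0=(1-3\mu)\rho,\qquad\tau=\theta-\rho_0.$$

Then $\tau\ge1-(1-3\mu)b\ge(\varepsilon+\mu)/4$. Also,

$$\mathbb E|v-\gamma|^2\ge\mathbb E[s|v-\gamma|^2]\ge(1-\theta^{-1})\operatorname{tr}\Sigma-\theta\|\mathbb E[\gamma u^\top]\|_F^2+\mathbb E[s|\gamma|^2].$$

Now use $\operatorname{tr}\Sigma\ge k\rho$, the identity $(1-\theta^{-1})\rho=(\theta-1)b$, and $\theta I-\tau S\succeq0$. They give

$$\mathbb E|v-\gamma|^2-\rho_0P\ge(\theta-1)bk+\mathbb E[s\mathcal Q],\qquad\mathcal Q=|\gamma|^2-\theta|z|^2+\tau z^\top Sz.\tag{7}$$

Write $\mathcal Q=\xi^\top A\xi$ with $A$ symmetric. Its mean is $\tau\sigma^2-(\theta-1)k$. The matrix of $|\gamma|^2-|z|^2$ has squared Frobenius norm $2\sigma^2$. Hence $\|A\|_F^2\le C(\sigma^2+(\theta-1)k)$, and $\|A\|\le18$.

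For $0<\eta\le1/72$ we have $\log\mathbb Ee^{\pm\eta(\mathcal Q-\mathbb E\mathcal Q)}\le2\eta^2\|A\|_F^2$. Apply Jensen's inequality conditionally on the less likely value of $s$, whose probability is at most $2p\varepsilon$. With $\mathsf H$ the binary entropy, this gives

$$|\mathrm{Cov}(s,\mathcal Q)|\le4\eta p\varepsilon\|A\|_F^2+\mathsf H(\varepsilon)/\eta.$$

The right side of (7) is therefore at least

$$(\theta-1)k(\mu+\varepsilon/2)+p\tau\sigma^2-4C\eta p\varepsilon\big(\sigma^2+(\theta-1)k\big)-\mathsf H(\varepsilon)/\eta .$$

For a small absolute $\eta$, this is at least $(\theta-1)\mu k-\mathsf H(\varepsilon)/\eta$. Moreover,
$$\mathsf H(\varepsilon)\le\varepsilon\log\mu^{-1}+\log(1+\mu)\le4\tau\log\mu^{-1}.$$
With $C_0=4/\eta$, the right side of (7) is thus at least $(\theta-1-\tau)\mu k=(\rho_0-1)\mu k$. ∎

*Proof of Theorem 0.1.* Let $\mu=\delta/8$ and $k=K=\lceil C_0\mu^{-1}\log\mu^{-1}\rceil$. Choose $T$ with $3g^T/\mu\le1/4$. We claim that w.h.p., for all $D_1,\dots,D_T$,

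$$\mathrm{vol}_k(D_TG\cdots D_1G)^{2/k}\le(3/\mu)(1-3\mu)^{-T}.\tag{8}$$

The quantity $\mathrm{vol}_k$ is the norm of the $k$-th exterior power, and that power is affine in each diagonal entry. So it suffices to consider entries in $\{0,1\}$.

Consider all choices of such $D_t$, of an orthonormal frame $u_0\in\mathbb R^{N\times k}$, and of $v_1,\dots,v_T\in\mathbb R^{N\times k}$ with $\|v_t\|\le3$ and $\Sigma_t=v_t^\top D_tv_t$ invertible. Set

$$u_t=D_tv_t\Sigma_t^{-1/2},\qquad\omega_0=1,\qquad\omega_t=(1-3\mu)(\det\Sigma_t)^{1/k}\omega_{t-1}.$$

Let $\mathcal S$ consist of the $N\times kT$ block matrices $U=(\sqrt{\omega_{t-1}}\,u_{t-1})_{t=1}^T$ and $V=(\sqrt{\omega_{t-1}}\,v_t)_{t=1}^T$ for which $\omega_T\ge3/\mu$. This set is deterministic and bounded.

Suppose that $\|G\|\le3$ and (8) fails. Take $u_0$ to be the top right singular vectors of the product, and take $v_t=Gu_{t-1}$. This gives a pair in $\mathcal S$ with $GU=V$. It remains to rule out such pairs.

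Block $t$ of $\Gamma(U^\top U)^{1/2}$ is $\sqrt{\omega_{t-1}}\,\Gamma O_t$, where $O_t$ has orthonormal columns. The empirical law of the rows of $\sqrt N(\Gamma,H)$ converges to $\mathcal N(0,I)$ in quadratic Wasserstein distance. Couple a uniformly chosen row optimally to an exact Gaussian vector, and apply Lemma 0.2 to the corresponding rows of $\sqrt Nv_t$ and entries of $D_t$. With $P_t=\|H^\top u_t\|_F^2$, we obtain, uniformly on $\mathcal S$,

$$\omega_t(P_t+\mu k)\le\omega_{t-1}\big(\|v_t-\Gamma O_t\|_F^2+\mu k\big)+o(1).$$

Summing over $t$ and using $P_0\le k+o(1)$ gives, w.h.p.,

$$\|\Gamma(U^\top U)^{1/2}-V\|_F^2-\|H^\top U\|_F^2\ge\omega_T\mu k-P_0-\mu k-o(1)\ge k.$$

Both norms are bounded w.h.p., so their difference is bounded below by a positive constant. Lemma 0.1 and concentration now give $\inf_{\mathcal S}\|GU-V\|_F>0$ w.h.p. Since $\|G\|\le3$ w.h.p., this proves (8).

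As $g^2/(1-3\mu)\le g$, (8) gives (a) for $k=K$. The $K$-th singular value is then at most $1/2$, which gives (a) for larger $k$.

For (b), let $\Theta(z)=\pi(r_t)$. By Brouwer's theorem, $\Theta(\mathbb B)$ contains the ball of radius $1/2$. For any Lipschitz scalar function $x(z)$, almost everywhere $\nabla(\phi\circ x)$ is a multiple of $\nabla x$ by a factor in $[0,1]$. So (a) and submultiplicativity give $|\det\nabla\Theta|\le(3^T2^{-\lfloor t/T\rfloor}L)^d$ almost everywhere. By the area formula, this bound is at least $2^{-d}$. ∎

### Constant inputs

We first silence a set of neurons so that the rest have $d$ neutral modes and are otherwise stable. A small reserve of neurons then steers these modes.

**Lemma 0.3** *Fix $j\ge1$ and let $M=GK_1G\cdots K_{j-1}G$, where the $K_i$ are deterministic contractions. Then $\|M\|\le j+2$ w.h.p., and $x^\top My=o(1)$ for deterministic unit vectors $x,y$. Both statements are uniform in $K_i,x,y$.*

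*Proof.* Bai and Yin (1986) proved that $\limsup\|G^j\|\le j+1$ almost surely. The map $G\mapsto\|G^j\|$ is Lipschitz on $\{\|G\|\le3\}$. By Gaussian concentration, its $L^{2q}$ norm is at most $j+1+o(1)$ for $q=\lceil\log^2N\rceil$.

Each term in Wick's formula for $\mathbb E\operatorname{tr}(MM^\top)^q$ is a positive multiple of a product of traces of contractions. It is largest when every $K_i=I$. Hence $\mathbb E\|M\|^{2q}\le N\mathbb E\|G^j\|^{2q}$, and Markov's inequality gives the first claim.

In Wick's formula for $\mathbb E\operatorname{tr}(yx^\top M)$, one trace in each term is at most $1$ instead of $N$. So $|\mathbb Ex^\top My|\le N^{-1}\mathbb E\operatorname{tr}G^j$. This is $O(1/N)$, because a closed walk that repeats each of its directed edges visits at most $j/2$ vertices. The Poincaré inequality bounds the variance by $O(1/N)$. ∎

**Lemma 0.4** *Suppose that (1) holds with $g_0=g$. There are constants $C$ and $\rho<1$ such that w.h.p. there are a set $S$ of at least $N/C$ neurons and matrices $U,V\in\mathbb R^{|S|\times d}$, of norm at most $C$, with*
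$$W_{SS}=VU^\top+A+o(1),\quad U^\top V=I,\quad AV=0,\quad U^\top A=0,\quad\|A^n\|\le C\rho^n\ \ (n\ge0).$$

*Proof.* **A comb.** Take the directed graph with vertices $(i,j)$, for $0\le i\le M$ and $1\le j\le M$. It has spine edges $(0,j+1)\to(0,j)$ and tooth edges $(i,j)\to(i+1,j)$. Let $J$ be the nilpotent matrix sending each vertex to the sum of its successors.

Put $p=1-\varepsilon$ and $a=gp$. Let $x$ have entries $(2M)^{-1/2}$ on the spine and $(2M)^{-1/2}\sqrt{1-a^2}\,a^{i-1}$ at $(i,j)$ for $i\ge1$. As $M\to\infty$, we have $|x|\to1$ and $\sum_{n\ge1}a^nx^\top J^nx\to w(a)$. The three terms of $w$ come from paths within the spine, from the spine to a tooth, and within a tooth.

Fix a large $M$ and normalize $x$. By (1), the numbers

$$c_n=\frac{\kappa(d,\varepsilon)}p(gp)^n\,x^\top J^nx\ge0\qquad(n\ge1)$$

sum to more than one. With $x$ fixed, their sum is continuous in $\varepsilon$ and vanishes as $\varepsilon\to0$. Decrease $\varepsilon$ until $\sum c_n=1$.

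**Finding $d$ combs in $G$.** There is a Haar-distributed orthonormal frame $E$, indexed by $d$ copies of the comb, such that

$$G=E(I_d\otimes J)E^\top+(I-P_1)G'(I-P_2)+o(1).\tag{9}$$

Here $G'$ is standard and independent of $E$, and $P_1,P_2$ project onto spans of columns of $E$.

To construct it, start from $d$ random orthonormal vectors for the vertices $(0,1)$, with no edges, $P_1=P_2=0$ and $G'=G$. To extend a tooth from a vertex $e$, reveal $G'e$. Let $e'$ be its normalized component orthogonal to the current frame. Then $e'$ is uniform on the unit sphere of that complement, and $(I-P_1)G'e=e'+o(1)$.

So we may split off the term $e'e^\top$ and add $ee^\top$ to $P_2$. The matrix $G'(I-ee^\top)$ is independent of $G'e$, and resampling $G'e$ restores a standard matrix independent of the frame. To extend the spine, do the same with $G'^\top e$ and $P_1$. Each vertex is extended at most once in each way, which proves (9).

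**Silencing.** Keep neuron $i$ if row $i$ of $\sqrt NE(I_d\otimes x)$ has squared norm above the $\varepsilon$-quantile of $\chi^2_d$. Let $D$ project onto the kept set $S$, and put $Y=DE$. We can write $\sqrt NE=Z(Z^\top Z/N)^{-1/2}$, where $Z$ has i.i.d. $\mathcal N(0,1)$ entries. The law of large numbers then gives $|S|/N\to p$ and

$$Y^\top Y=\Sigma+o(1),\qquad\Sigma=I_d\otimes(pI+\kappa xx^\top).$$

Put $\hat J=gI_d\otimes J$ and $H=gD(I-P_1)G'(I-P_2)D$. Then

$$\hat W:=DWD=Y\hat JY^\top+H+o(1).$$

Apply Lemma 0.3 conditionally on $E$. For each fixed $n\ge1$, it gives $Y^\top H^nY=o(1)$ and, w.h.p., $\|H^n\|\le(n+2)g^n$. By submultiplicativity, there is $\rho_1<1$ such that w.h.p. $\|H^n\|\le C\rho_1^n$ for all $n$.

**The spectrum.** The matrix $L=\hat J\Sigma$ has $d$ identical blocks $L_1$. By the matrix determinant lemma, $\det(I-\zeta L_1)=1-\sum c_n\zeta^n$. Since $c_n\ge0$, $c_1>0$ and $\sum c_n=1$, the only root in the closed unit disc is the simple root $\zeta=1$. After enlarging $\rho_1$, we therefore have $L^n=vu^\top+O(\rho_1^n)$, where $Lv=v$, $u^\top L=u^\top$ and $u^\top v=I_d$.

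Set $V=(I-H)^{-1}Yv$ and $U^\top=u^\top\hat JY^\top(I-H)^{-1}$. These are bounded and supported on $S$. Since $Y^\top(I-H)^{-i}Y=\Sigma+o(1)$ for $i=1,2$,

$$\hat WV=V+o(1),\qquad U^\top\hat W=U^\top+o(1),\qquad U^\top V=I+o(1).$$

Adjust $U$ by $o(1)$ so that $U^\top V=I$, and let $A=(I-VU^\top)\hat W(I-VU^\top)$. For fixed $n$,

$$\hat W^n=H^n+\sum_{i+j+l=n-1}H^iYL^l\hat JY^\top H^j+o(1)=VU^\top+O(n^2\rho_1^n)+o(1).$$

Also $\hat W^n=VU^\top+A^n+o(1)$. Hence $\|A^n\|\le1/2$ w.h.p. for one fixed $n$, and the power bound follows. ∎

*Proof of Theorem 0.2.* Condition (1) is open, so we may assume $g_0<g$. We may also assume that $\epsilon$ is small. The first $\lfloor Ng_0^2/g^2\rfloor$ neurons form a network of gain $g_0+o(1)$. Apply Lemma 0.4 to them, independently of all other weights.

With probability at least $1-\epsilon/2$, the $d\times d$ Gaussian matrix $\sqrt NB_SV$ and its inverse are bounded by a constant. On this event, change basis in $U$ and $V$ so that $\sqrt NB_SV=I$.

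Choose a reserve $R$ of $n=\gamma N$ further neurons, with $\gamma$ small. The constants below do not depend on $\gamma$ or $N$.

**Biases of the reserve.** For $j\in R$, put $\xi_j=\sqrt N(W_{jS}V)^\top$ and $\eta_j=\sqrt NU^\top W_{Sj}$. Given $S,U,V$, these are independent centred Gaussian vectors whose covariances are bounded above and below. Let $\varrho$ be the density of $\xi_j$. Choose a bounded function $s$ with $\mathbb E[\eta s(\eta)^\top]=I$; a linear transform of the signs of the whitened $\eta$ will do.

Extend $f$ to a compactly supported field, mollify it, and truncate its Fourier integral. This gives a field $f_1$, within $\epsilon/2$ of $f$ in $\|\cdot\|_{\rm Lip}$ on $\mathbb B$, of the form

$$f_1(z)=\int_{|\xi|\le M}\psi_\xi(\xi^\top z)\,d\xi.$$

After a smooth cutoff, the $\psi_\xi$ are supported in $[-2M,2M]$ and have uniformly bounded second derivatives. Note that $\psi_\xi(t)=\int\psi_\xi''(-\beta)\phi(t+\beta)\,d\beta$.

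Given $(\xi_j,\eta_j)=(\xi,\eta)$, draw $\beta_j\in[-2M,2M]$ independently with density

$$\frac1{4M}+c\,\frac{s(\eta)^\top\psi_\xi''(-\beta)}{\varrho(\xi)}\mathbf 1\{|\xi|\le M\}.$$

For a small constant $c>0$ this is a bounded probability density, since $\int\psi''_\xi=0$. It satisfies

$$\mathbb E[\eta\,\phi(\xi^\top z+\beta)]=cf_1(z)\qquad(z\in\mathbb B).\tag{10}$$

**Slow and fast variables.** W.h.p. the columns of $B_S$ lie in no half-space through the origin. Then some strictly positive $\bar r$ has $B_S\bar r=0$. Set $b_S=\bar r-W_{SS}\bar r$ and $b_R=\beta-W_{RS}\bar r$. Write

$$r_S=\bar r+\sqrt N(Vz+w),\qquad U^\top w=0,\qquad r_R=\sqrt n\,q.$$

On any prescribed bounded set of $(z,w,q)$, scaling up $\bar r$ keeps every neuron of $S$ active. Very negative biases silence all neurons outside $S\cup R$. Up to linear terms in $(z,w)$ of norm $o(1)$ in the first two equations, the dynamics are then

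$$\begin{aligned}z'&=z+\gamma n^{-1/2}\textstyle\sum_j\eta_jq_j,\\ w'&=Aw+\sqrt\gamma\,(I-VU^\top)W_{SR}q,\\ q_j'&=n^{-1/2}\phi(\xi_j^\top z+\beta_j+\sqrt n\,e_j),\qquad e=\gamma^{-1/2}W_{RS}w+W_{RR}q.\end{aligned}$$

These equations do not involve $\bar r$. Fix $\rho<\rho_1<1$ and define

$$\|w\|_*=\sum_{i\ge0}\rho_1^{-i}\big(|A^iw|+\gamma^{-1/2}|W_{RS}A^iw|\big),$$

so that $\|Aw\|_*\le\rho_1\|w\|_*$.

The range of $A^i(I-VU^\top)W_{SR}$ has dimension at most $n$ and is independent of $W_{RS}$. By a union bound, w.h.p. $W_{RS}$ has norm at most $3g\sqrt\gamma$ on each of these ranges with $i\le N$. The terms with $i>N$ are negligible. Therefore $\|(I-VU^\top)W_{SR}q\|_*\le C_1|q|$. Also $\|W_{RR}\|\le3g\sqrt\gamma$ w.h.p.

Give $\zeta=(w,q)$ the norm $|\zeta|=\|w\|_*/(4C_1\sqrt\gamma)+|q|$. Then $|w|+|e|\le C\sqrt\gamma|\zeta|$. For small $\gamma$ and large $N$, the system has the form

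$$z'=z+\gamma\,\mathsf a(z,\zeta),\qquad\zeta'=\mathsf c(z,\zeta).$$

Here $\mathsf a$ is linear with norm at most $C$. The map $\mathsf c$ is $C$-Lipschitz in $z$ and $\rho_2$-Lipschitz in $\zeta$ for a constant $\rho_2<1$, and $|\mathsf c(0,0)|\le C$.

**The invariant manifold.** We use the classical graph transform. Inside $\mathsf a$ and $\mathsf c$, replace $z$ by its projection onto $2\mathbb B$. Consider maps $\sigma$ on $\mathbb R^d$ whose supremum and Lipschitz constant are at most a large constant $C_2$.

For small $\gamma$, the map $F_\sigma(z)=z+\gamma\mathsf a(z,\sigma(z))$ is invertible, and its inverse is $(1+O(\gamma))$-Lipschitz. So $(\mathcal T\sigma)(F_\sigma(z))=\mathsf c(z,\sigma(z))$ defines a map $\mathcal T$ of this class into itself. For any point $(z,\zeta)$ with image $(z',\zeta')$,

$$|\zeta'-\mathcal T\sigma(z')|\le(\rho_2+CC_2\gamma)\,|\zeta-\sigma(z)|.\tag{11}$$

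Thus $\mathcal T$ contracts the supremum norm. Its fixed point $\sigma=(\sigma_w,\sigma_q)$ has an invariant graph. Let $\iota(z)$ be the network state with coordinates $(z,\sigma(z))$, and let $\pi(r)=N^{-1/2}U^\top(r_S-\bar r)$. Then $\pi\circ\iota=\mathrm{id}$, and the distortion is at most a constant.

**The induced flow.** Apply the equation for $q'$ at the point $F_\sigma^{-1}(z)$. On $\mathbb B$ it gives

$$\sigma_q(z)_j=n^{-1/2}\phi\big(\xi_j^\top z+\beta_j+\sqrt n\,\tilde e_j(z)\big),\qquad\|\tilde e\|_{\rm Lip}=O(\sqrt\gamma).$$

Compare $\mathsf a(z,\sigma(z))$ with $f_n(z)=n^{-1}\sum_j\eta_j\phi(\xi_j^\top z+\beta_j)$. Their values differ by $O(\sqrt\gamma)+o(1)$. Almost everywhere, so do their derivatives, apart from terms $\pm n^{-1}\eta_j\xi_j^\top$ from neurons whose activity status is changed by $\tilde e_j$.

Such a neuron has either $\sqrt n|\tilde e_j|>\gamma^{1/4}$ or $|\xi_j^\top z+\beta_j|\le\gamma^{1/4}$. The first kind form a fraction $O(\gamma^{1/2})$ of the reserve. The second kind form a fraction $O(\gamma^{1/4})+o(1)$, uniformly in $z$, by the bounded density of $\beta_j$ and the Vapnik–Chervonenkis uniform law of large numbers. By Cauchy–Schwarz, their total contribution is $O(\gamma^{1/8})+o(1)$.

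The same uniform law applies to $f_n$ and its derivative, which average VC classes with square-integrable envelopes. With (10), we obtain

$$\|\mathsf a(\cdot,\sigma(\cdot))-cf_1\|_{\rm Lip}=O(\gamma^{1/8})+o(1).$$

Given a small $h$, take $n=\lfloor hN/c\rfloor$ and $\tilde f=(\gamma/h)\,\mathsf a(\cdot,\sigma(\cdot))$. Then $\|\tilde f-f\|_{\rm Lip}\le\epsilon$. Since $f$ points strictly inward, $\mathrm{id}+h\tilde f$ maps $\mathbb B$ into its interior. This proves property 1.

By (11), a thin tube around the graph over $\mathbb B$ is forward invariant and is attracted to the graph exponentially. Every network state near $\iota(\mathbb B)$ enters this tube in one step. This proves property 3.

**The readout.** We have $B\iota(z)=z+\sqrt NB\omega(z)$, where $\omega=(\sigma_w,\sqrt\gamma\,\sigma_q,0)$ satisfies $\|\omega\|_{\rm Lip}=O(\sqrt\gamma)$. The map $\omega$ depends on $B$ only through the restriction of $B$ to the range of $V$. On that range, $\sqrt NB$ is bounded. On its orthogonal complement, $\sqrt NB$ is an independent matrix of $\mathcal N(0,1)$ entries.

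The Sudakov–Fernique inequality now bounds the conditional expectation of $\sup_{\mathbb B}|\sqrt NB\omega|$ by $O(\sqrt\gamma)$. For small $\gamma$, property 2 fails with probability at most $\epsilon/4$. The total failure probability is at most $3\epsilon/4+o(1)$. ∎

*Proof of Theorem 0.3.* The upper bound follows from Theorem 0.1(b).

For the lower bound, let $\ell=\log(1/\delta)$, $\varepsilon=2\delta$ and $d=\lfloor c\ell/\delta\rfloor$. Here $o(1)$ refers to $\delta\to0$. By the moderate deviation principle, the $\varepsilon$-quantile of $\chi_d^2/d$ is $1-(2+o(1))\sqrt{\ell/d}$. Hence

$$\kappa(d,\varepsilon)\ge\frac{(4+o(1))\,\delta^{3/2}}{\sqrt c},\qquad w\big(g(1-\varepsilon)\big)=\frac{1+o(1)}{6\sqrt6\,\delta^{3/2}}.$$

The product is at least $\sqrt{2/(27c)}-o(1)$, so (1) holds for small $\delta$.

It also holds for every smaller dimension. Indeed, $\kappa(k,\varepsilon)$ is the largest integral of $1-\chi_k^2/k$ over an event of probability $\varepsilon$. Since $\chi^2_{k+1}/(k+1)$ is an average of copies of $\chi^2_k/k$, the function $\kappa$ is nonincreasing in $k$. Now apply Theorem 0.2. ∎

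## Conclusion

In a wide Gaussian ReLU network just below gain one, input-only learning controls on the order of $\delta^{-1}\log\delta^{-1}$ dynamical variables. Within a constant fraction of this budget, constant inputs can impose arbitrary smooth slow flows. Beyond the budget, neither more neurons nor more elaborate open-loop inputs help, and the circuit needs a change of weights, higher gain, or feedback.

The constants in the two bounds do not match. The construction covers autonomous flows in slow time, gives no explicit width, and does not show that gradient descent finds the required input. Determining the exact constant, and the law when $\delta$ shrinks with $N$, remain open.
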